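# Recurrent Neural Networks and Pushdown Automata: A Lower Bound for Typical Lipschitz Sigmoids

Claude

*Autonomous unpublished manuscript*

This article studies finite recurrent networks with arbitrary real weights and exact arithmetic. The networks read their input once, at one letter per step, may continue computing afterwards, and answer with a fixed margin. We prove that for a typical nondecreasing 1-Lipschitz sigmoid, in the sense of Baire category, no such network decides palindromes, or well-formed strings over two kinds of brackets, in time $2^{n^{1/40}}$. The same holds for any prescribed language that has $2^{n^{39/40}}$ distinguishable prefixes of length $n$ for infinitely many $n$. The typical sigmoid is strictly increasing, and such sigmoids occur arbitrarily close to the logistic and saturated-linear functions. Thus every sigmoid gives the power of finite automata, but in this model most do not give the power of pushdown automata in polynomial time.

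*Key words:* recurrent neural networks, activation functions, pushdown automata, lower bounds.

## 1. INTRODUCTION

A recurrent network of $N$ neurons with activation function $\rho$ evolves by

$$x(t)=\rho\big(Ax(t-1)+Bu(t)+c\big),\qquad t=1,2,\ldots, \tag{1}$$

where $u(t)$ is the input and $\rho$ acts on each coordinate. We ask how much of the power of this model is independent of the choice of $\rho$.

### 1.1. Sigmoids

Let $\mathcal S$ be the set of nondecreasing 1-Lipschitz functions $\rho:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. It contains the logistic function and the saturated-linear function $\min(1,\max(0,x))$. Under the uniform distance it is a complete metric space.

A property holds for a *typical* sigmoid if it fails only on a countable union of nowhere dense subsets of $\mathcal S$. By Baire's theorem, countably many typical properties hold simultaneously on a dense set. A typical sigmoid is strictly increasing, since the sigmoids constant on a given rational interval form a closed set with empty interior.

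### 1.2. Neural Networks and Pushdown Automata

Siegelmann (1996) proved that every activation with distinct finite limits at $\pm\infty$ allows the simulation of all finite automata. She concluded that, when this power suffices, the neuron may be chosen for convenience. For the saturated-linear function much more is true: its networks simulate Turing machines in linear time (Siegelmann and Sontag 1995). One might expect the same, up to polynomial delay, from any continuous, strictly increasing sigmoid. Such a neuron discards no information, and its weights may be fitted to it with infinite precision.

We show that this expectation fails already for a single stack, when the input arrives at one letter per step and the answer must have a margin. For a typical sigmoid, every network, whatever its size and real weights, drives some distinct words of length $n$ to states at distance less than $2^{-2^{n^{1/40}}}$, for infinitely many $n$. It cannot separate these states again in polynomial time.

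The result concerns typical sigmoids and asserts nothing about the logistic function itself. It does not cover models in which the network can pause or reread its input, or receives it in the initial state.

## 2. PREVIOUS EFFORT

The simulation of finite automata by threshold networks goes back to McCulloch and Pitts (1943). Siegelmann and Sontag (1994) showed that saturated-linear networks with real weights decide exactly P/poly in polynomial time. They also showed that a broad class of Lipschitz processors is no stronger. Our theorem shows that typical Lipschitz sigmoids fail to decide even some context-free languages in polynomial time.

Turing universality was extended to a family of saturating activations by Koiran (1996), and to the standard sigmoid and similar functions, with exponential delay, by Kilian and Siegelmann (1996). Bournez, Cohen, and Wurm (2026) transferred the hardness of bounded-time verification to a wide class of activations that are smooth at a point.

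Known limitations come from noise, which leaves only regular languages (Casey 1996, Maass and Orponen 1998), from answering in real time with algebraic update rules (Moore 1998), or from having very few analog neurons (Šíma 2020). We know of no earlier superpolynomial lower bound for a context-free language that allows a continuous sigmoid, exact arithmetic, real weights, and any finite number of neurons.

We use several familiar ideas. Counting distinguishable prefixes follows Karp (1967). Proposition 3 is a version of presampling for random oracles (Unruh 2007, Coretti *et al.* 2018). Inequality (3) is a discrete form of local nondeterminism (Berman 1973), and the last step of the proof is a first-moment count in the manner of the Kac–Rice formula. All the versions we need are proved below.

## 3. RECOGNITION

The letters of a finite alphabet $\Sigma$ are represented by canonical basis vectors. On a word $w$ of length $n$, the input $u(t)$ is the $t$th letter for $t\le n$ and is $0$ afterwards. The output is $o(t)=\langle f,x(t)\rangle+f_0$. A network is specified by the real parameters

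$$\theta=(A,B,c,f,f_0,x(0)).$$

We write $x[w]$ for the state at time $n$. Distances between vectors are taken in the maximum norm.

The network *accepts* $w$ at time $t\ge n$ if $o(t)\ge2$ and $o(s)\ge-1$ for $n\le s\le t$. It *rejects* $w$ if the same holds for $-o$. It *decides $L$ in time $T(n)$* if every sufficiently long word is accepted or rejected, according to its membership in $L$, by time $T(|w|)$. This includes the protocol of Siegelmann and Sontag, with binary data and validation outputs: take four times the first minus twice the second.

Two words $w,w'$ of length $n$ are *distinguishable* for $L$ if some $v$ with $|v|\le n$ puts exactly one of $wv,w'v$ in $L$. We call $L$ *wide* if, for infinitely many $n$, it has at least $2^{n^{39/40}}$ pairwise distinguishable words of length $n$. Examples are:

- the binary palindromes and the copy language $\{ww\}$;
- the well-formed strings over two kinds of brackets, which a deterministic pushdown automaton recognizes in real time;
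- the word problem of any finitely generated group of exponential growth.

For positive integers $N,R$, let $\Theta_{N,R}$ consist of the $N$-neuron networks whose parameters are at most $R$ in absolute value, and in which every sum of a subset of a row of $A$ is either $0$ or at least $1/R$ in absolute value. This set is compact. Every network lies in $\Theta_{N,R}$ for some $N$ and all large $R$.

## 4. MAIN RESULT

The lower bound rests on the following statement, in which one activation defeats a whole compact family of networks.

**Lemma 1.** Fix $\Sigma$, $N$, $R$, $\rho_*\in\mathcal S$, and $0<\epsilon<1$. Let $n$ be sufficiently large, put $K=\lceil 2^{3n^{1/40}}\rceil$, and let $W\subseteq\Sigma^n$ have at least $2^{n^{39/40}}$ elements. Then there is $\rho\in\mathcal S$ within distance $\epsilon$ of $\rho_*$ such that, for every $\theta\in\Theta_{N,R}$, some distinct $w,w'\in W$ satisfy

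$$\|x[w]-x[w']\|\le2^{-K}.$$

We first derive the theorems from the lemma.

**Theorem 1.** Let $L$ be wide. For a typical $\rho\in\mathcal S$, no network with activation $\rho$ and real parameters decides $L$ in time $2^{n^{1/40}}$.

*Proof.* Let $\mathcal C_{N,R}$ be the set of $\rho\in\mathcal S$ for which some $\theta\in\Theta_{N,R}$ answers all words of length at least $R$ correctly within the time bound. Each $o(t)$ is continuous in $(\rho,\theta)$. A correct and timely answer on one word is therefore a closed condition. Since $\Theta_{N,R}$ is compact, $\mathcal C_{N,R}$ is closed. It remains to show that its complement is dense.

Given $\rho_*$ and $\epsilon$, choose a large $n\ge R$ and a set $W$ of at least $2^{n^{39/40}}$ pairwise distinguishable words of length $n$. Take $\rho$ from Lemma 1. For $\theta\in\Theta_{N,R}$, take the resulting $w,w'$ and a suffix $v$ that distinguishes them.

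After time $n$ the runs on $wv$ and $w'v$ receive the same inputs, so their distance grows by a factor of at most $NR$ per step. Both must answer by time $T=2^{2n^{1/40}}$. From time $n$ to time $T$ their outputs differ by at most $(NR)^{T+1}2^{-K}<1$. But if one run accepts and the other rejects, their outputs differ by at least $1$ at the time of the earlier answer. Hence $\rho\notin\mathcal C_{N,R}$. ■

There are countably many recursive languages, so we obtain the following.

**Corollary 1.** Arbitrarily close to any member of $\mathcal S$ there is a strictly increasing $\rho\in\mathcal S$ whose networks decide no wide recursive language in time $2^{n^{1/40}}$. In particular, they fail to decide some deterministic context-free language in polynomial time.

The obstruction does not depend on the output convention.

**Theorem 2.** For a typical $\rho\in\mathcal S$ and every network with activation $\rho$ and binary input, there are infinitely many $n$ with distinct words $w,w'$ of length $n$ such that

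$$\|x[w]-x[w']\|<2^{-2^{n^{1/40}}}.$$

*Proof.* Consider the $\rho$ for which some $\theta\in\Theta_{N,R}$ has no such pair at any length $n\ge R$. They form a closed set, by compactness. Lemma 1 with $W=\{0,1\}^n$ shows that this set has empty interior. ■

By contrast, if $\rho$ has a continuous positive derivative, the single neuron $x\mapsto\rho(x+3u)$, with $u\in\{0,1\}$ and $x(0)=0$, keeps all words of length $n$ at distance at least $2^{-O(n)}$.

*Remark.* These bounds do not arise because the networks have finitely many states. For any $\rho\in\mathcal S$, the approximation theorem of Cybenko (1989) gives a network with one hidden layer whose function maps each of $[-3,-2]$ and $[2,3]$ over both intervals. Feed its output back as its argument. By the usual nested-set argument, a suitable initial state makes the output visit the two intervals in any prescribed order. So every language in which membership depends only on length, recursive or not, is decided in time $n$.

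## 5. PROOF OF THE LEMMA

We perturb $\rho_*$ in two independent random ways. Small plateaus occasionally erase the fine digits of a neuron's argument. A network could defend itself by keeping its data at arguments it has already tested. A rough perturbation defeats this defense: to keep returning to tested arguments, the network must come close to a short cycle, and there are too few such cycles to hold the data.

Throughout, $n$ is large, and constants in $O(\cdot)$ depend only on the data fixed in Lemma 1. Let $b$ be the power of two with $K^2\le b<2K^2$. Then $b$ exceeds any fixed polynomial in $n$, while $\log b=O(n^{1/40})$. Put

$$h=b^{-K},\qquad P=Nn,\qquad M=NR^2+2R+1.$$

Every argument of $\rho$ in (1) lies in $(-M,M)$. A *grid point* is a multiple of $h$ in $[-M,M]$. A *cell of level $j$*, for $1\le j\le K$, is an interval $[ib^{-j},(i+1)b^{-j})\subseteq[-M,M)$ with $i$ an integer. A cell of level $j<K$ has $b$ children.

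### 5.1. The Random Activation

**Plateaus.** Each cell of level less than $K$ receives an independent uniform *label*, which designates one of its children. Give each cell of level 1 a mass equal to its length. Divide the mass of each cell equally among its undesignated children, and spread it uniformly within cells of level $K$.

Let $\phi(z)$ be $-M$ plus the mass of $[-M,z]$, and extend $\phi$ by the identity outside $[-M,M]$. Then $\phi$ is nondecreasing, is within $1/b$ of the identity, and has Lipschitz constant at most $(1-1/b)^{-K}\le1+2/K$. A cell has mass zero if it lies in a designated cell. Otherwise its mass is at least its length.

The *terminal cell* of $z$ is the largest designated cell containing $z$, or its cell of level $K$ if there is none. The *address* $\alpha(J)$ of a terminal cell $J$ is the value of $\phi$ at its left endpoint, rounded down to a grid point. Put $\alpha(z)=\alpha(J)$ for $z\in J$. The function $\alpha$ is nondecreasing and $|\alpha-\phi|\le3h$. The value $\alpha(z)$ depends only on the labels of cells containing $z$. We say that $z$ *reads* these labels.

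We need three facts.

**(P1)** $|\alpha(z)-\alpha(z')|\le2|z-z'|+6h$.

**(P2)** If $\delta\ge h$, $z'-z\ge b^3\delta$, and $\alpha(z')-\alpha(z)\le\delta$, then $[z,z']$ meets a terminal cell of length at least $\delta$.

Indeed, $[z,z']$ contains a cell of length at least $(z'-z)/(2Mb)\ge b\delta$. Its mass is at most $\delta+6h$, hence zero.

**(P3)** At most $9br/\ell$ terminal cells of length $\ell$ have addresses in a given interval of length $r\ge\ell$.

Indeed, the images under $\phi$ of their parents have disjoint interiors and length at least $b\ell$, and they come within $3h$ of the interval. So there are at most $(r+6h)/(b\ell)+2$ parents, each with $b$ children.

**Roughness.** Let $\rho_0(z)=(1-\epsilon/2)\rho_*(z)+(\epsilon/2)/(1+e^{-z})$. Its Lipschitz constant is less than $1$, and its difference quotients on $[-M,M]$ are bounded below by a positive constant.

For each $j\le K$, give each point of $b^{-j}\mathbb Z\cap(-M,M)$ an independent label, uniform on the multiples of $h^2$ in $[0,1)$. Let $G_j$ interpolate these labels linearly and vanish outside $(-M,M)$. Define

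$$g=\rho_0+\sum_{j=1}^K b^{-j-1}G_j,\qquad \rho=g\circ\phi.$$

The sum has Lipschitz constant at most $K/b\le1/K$. Thus, for all labels, $g$ and $\rho$ belong to $\mathcal S$, and $\rho$ is within $\epsilon$ of $\rho_*$.

For a grid point $a$, let $\bar g(a)$ be $g(a)$ rounded down to a multiple of $h$. Then

$$|\bar g(a)-\bar g(a')|\le2|a-a'|. \tag{2}$$

The point $a$ *reads* the roughness labels at the endpoints of the cells containing it, each at the level of that cell. These labels determine $\bar g(a)$.

Suppose that the labels read by a set $X$ of grid points, containing $\pm M$, have been fixed. For any grid point $a$, any real $y$, and any $r\ge h$, we claim that

$$\Pr\big(|\bar g(a)-y|\le r\big)\le \frac{b^3r}{\max(r,d)},\qquad d=\operatorname{dist}(a,X). \tag{3}$$

This is trivial unless $d>\max(r,2h)$. In that case take the least $j\ge1$ with $2b^{-j}<d$. The point of $b^{-j}\mathbb Z$ nearest to $a$ carries a level-$j$ label that $X$ has not read. Its coefficient in $g(a)$ is at least $b^{-j-1}/2\ge d/(4Mb^2)$. The event confines $g(a)$ to an interval of length $3r$, so it has probability at most $12Mb^2r/d+h^2$. This proves (3).

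### 5.2. Rounded Runs

The *rounded run* of $\theta$ on $w\in\Sigma^n$ uses $\bar g\circ\alpha$ in place of $\rho$. These functions differ by at most $4h$.

A *probe* is a pair $p=(t,i)$ with $1\le t\le n$ and $1\le i\le N$. The $P$ probes are ordered lexicographically. In a rounded run, $p$ has:

- an *argument* $z_p$, the number to which neuron $i$ applies its activation at time $t$;
- a terminal cell $J_p$ containing $z_p$, and an address $a_p=\alpha(z_p)$;
- a *value* $y_p=\bar g(a_p)$.

For $t\ge2$, the *predecessors* of $p$ are the probes at time $t-1$, and

$$z_{t,i}=\sum_j A_{ij}y_{t-1,j}+(Bu(t)+c)_i. \tag{4}$$

Put $\sigma=\lceil n^{3/5}\rceil$. The multiples of $\sigma$ in $[1,n]$ are *checkpoints*. Their number is $k\le n^{2/5}$. Given a set $F$ of grid points in $[-M,M)$, we say that $w$ is *caught at $F$* if every probe $p$ at a checkpoint satisfies

$$|J_p|\ge b^{-2}\operatorname{dist}\big(z_p,\;F\cup\{z_q:q<p\}\big).$$

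**Proposition 1.** Fix $\theta\in\Theta_{N,R}$ and $g$. Except with probability at most $e^{-b}$ over $\phi$, there is a set $F$ with $|F|\le Nk$ at which at least $2^{-n^{0.9}}|W|$ words of $W$ are caught.

**Proposition 2.** Fix $\theta\in\Theta_{N,R}$, $\phi$, and $F$ with $|F|\le Nk$. Except with probability at most $e^{-b}$ over $g$, the words caught at $F$ produce at most $2^{n^{0.96}}$ different final vectors $(y_{n,1},\ldots,y_{n,N})$.

*Proof of Lemma 1 from the propositions.* Choose an $h$-dense subset $\Theta'\subseteq\Theta_{N,R}$ of size $\exp O(K\log b)$. There are $\exp O(kK\log b)$ possible sets $F$, and $kK\log b=o(b)$. By a union bound, some pair $(g,\phi)$ satisfies both conclusions for all $\theta'\in\Theta'$ and all $F$.

Since $n^{39/40}-n^{0.9}>n^{0.96}$, each $\theta'\in\Theta'$ has two words of $W$ whose rounded runs end in the same vector. If $\theta$ is within $h$ of $\theta'$, its true run differs at time $n$ from the rounded run of $\theta'$ by $O(h)(NR+1)^n<2^{-K-1}$. ■

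### 5.3. Freezing Labels

The next proposition applies to either family of labels. It allows us to condition on a very unlikely event.

**Proposition 3.** Let $E$ be an event with $\Pr(E)\ge e^{-b}$, let $Z_0$ be a set of grid points, and let $\eta>0$. There are a set $Z\supseteq Z_0$ with $|Z|\le|Z_0|+Pb/\eta$, and an assignment $\omega$ of the labels read by $Z$, such that $\Pr(E\mid\omega)>0$ and

$$\Pr(D\mid E,\omega)\le e^\eta\Pr(D\mid\omega)$$

for every event $D$ that can be decided by reading the labels of at most $P$ adaptively chosen points.

*Proof.* Choose $Z\supseteq Z_0$ and $\omega$ to maximize $\Pr(E\mid\omega)e^{-\eta|Z|/P}$. Some assignment for $Z_0$ has conditional probability at least $e^{-b}$, which gives the bound on $|Z|$.

If $\omega'$ extends $\omega$ to the labels of at most $P$ further points, maximality gives $\Pr(E\mid\omega')\le e^\eta\Pr(E\mid\omega)$. By Bayes' rule, $\Pr(\omega'\mid E,\omega)\le e^\eta\Pr(\omega'\mid\omega)$. Within $\omega$, the event $D$ is a disjoint union of such extensions. ■

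### 5.4. Many Words Are Caught

*Proof of Proposition 1.* Suppose that the event $E$ on which the conclusion fails has probability greater than $e^{-b}$. Apply Proposition 3 with $\eta=b^{-Nk}/2$, taking $Z_0$ to be the left endpoints of the cells of level 1. Then $|Z|=b^{O(k)}$. A real argument reads the same labels as the grid point at the left of its level-$K$ cell.

Fix a word and condition on $\omega$ alone. Reveal labels as the rounded run reads them. At a checkpoint probe $p$, let $I$ be the smallest cell containing $z_p$ whose label is already known. It contains a point of $Z$ or an earlier argument.

If $|I|\le b^2h$, the inequality defining "caught at $Z$" holds at $p$. Otherwise the child of $I$ containing $z_p$ has a fresh label. With probability $1/b$, that label designates the cell containing $z_p$, and then $|J_p|\ge|I|/b^2$. So the word is caught at $Z$ with probability at least $b^{-Nk}=2\eta$.

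After conditioning on $E$ as well, it fails to be caught with probability at most

$$e^\eta(1-2\eta)\le e^{-\eta}\le1-\eta/2.$$

Hence for some $\phi\in E$, at least $\eta|W|/2$ words are caught at $Z$. Each of them is caught at a subset of $Z$ of size at most $Nk$. There are $b^{O(k^2)}$ such subsets, so one of them catches a fraction $b^{-O(k^2)}=2^{-O(n^{33/40})}$ of $W$. This contradicts $\phi\in E$. ■

### 5.5. Caught Words Reach Few States

*Proof of Proposition 2.* Suppose that the event $E$ on which the conclusion fails has probability greater than $e^{-b}$. Apply Proposition 3 with $\eta=1$. Let $Z_0$ consist of $\pm M$, the points $\alpha(F)$, and all addresses that can occur at time 1. Then $|Z|\le b^2$.

Write $\nu=\Pr(\,\cdot\mid E,\omega)$. Under $\nu$, the function $\bar g$ is fixed on $Z$. Applying (3) successively gives, for grid points $a_1,\ldots,a_s$ with $s\le P$, reals $y_j$, and radii $r_j\ge h$,

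$$\nu\big(|\bar g(a_j)-y_j|\le r_j\text{ for all }j\big)\le e\prod_j\frac{b^3r_j}{\max(r_j,d_j)}, \tag{5}$$

where $d_j=\operatorname{dist}(a_j,Z\cup\{a_1,\ldots,a_{j-1}\})$.

**Nodes.** The *scales* are $h,2h,4h,\ldots$, up to the first one that is at least $2M$. There are fewer than $b$ of them. Fix a rounded run. At scale $\delta$, join two probes if their addresses differ by at most $\delta$. The connected components are *clusters*. The addresses in a cluster span an interval of length at most $P\delta$, its *hull*. Any two clusters, at any scales, are nested or disjoint.

A *node* is a cluster together with its scale. Write $[p]_\delta$ for the node containing $p$ at scale $\delta$, and $V(X)$ for the set of times of the probes in a node $X$. Put $m=\lceil n^{3/40}\rceil$.

- A node $X$ is *light* if $|V(X)|\le m$, and *heavy* otherwise.
- A node of scale $\delta$ is *pinned* if one of its addresses is within $\delta$ of $Z$. This includes the node of the top scale and every node containing a probe at time 1. If $[p]_\delta$ is pinned, so is $[p]_{2\delta}$.
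- For $p=(t,i)$ and a cluster $C$, put $c(p,C)=\sum_{j:(t-1,j)\in C}A_{ij}$. The *sources* of an unpinned node $X$ are the nodes of the same scale whose clusters satisfy $c(p(X),C)\ne0$, where $p(X)$ is the last probe in $X$.

Sort the probes by argument. For each consecutive pair, choose a longest terminal cell meeting the interval between their arguments. These cells and the cells $J_p$ are the *relevant* cells. There are at most $2P$ of them. A node of scale $\delta$ is *flat because of $J$* if $J$ is relevant, $\delta\le b^3|J|$, and $\alpha(J)$ lies in its hull. It is *flat* if this holds for some $J$.

**(N1)** In a node of scale $\delta$ that is not flat, all arguments are within $b^4\delta$ of each other.

Indeed, a cluster is consecutive in the sorted order. By (P2), consecutive arguments in it differ by less than $b^3\delta$.

**(N2)** If the word is caught at $F$ and $X$ is neither pinned nor flat, then $\min V(X)$ is not a checkpoint.

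To see this, let $p$ be the first probe of $X$, and let $\delta$ be the scale. We have $\delta>b^3h$, since otherwise $X$ would be flat because of $J_p$. The address $a_p$ is more than $\delta$ from all earlier addresses and from $\alpha(F)$. By (P1), $z_p$ is at least $\delta/4$ from all earlier arguments and from $F$. At a checkpoint this would give $|J_p|\ge\delta/(4b^2)$, making $X$ flat.

Call an unpinned node $X$ *accidental* if it is not flat and has a light, unpinned source $X'$ with

$$V(X)-1\not\subseteq V(X').$$

An unpinned node is *irregular* if it is flat or accidental.

**Step 1: Accidents are few.** We claim that, with $\nu$-probability at least $1/2$, every word in $\Sigma^n$ has $O(nm^2\log b)$ accidental nodes.

To each accidental node $X$ assign a pair $\lambda=(p_\lambda,C_\lambda)$, where $p_\lambda=p(X)$ and $C_\lambda$ is the cluster of a source witnessing the accident. We regard $C_\lambda$ as a set of probes, without its scale. A probe lies in at most $Nm$ light clusters, since these are nested and have at most $Nm$ elements. So there are $O(nm)$ pairs.

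Let $\delta_\lambda^-$ and $\delta_\lambda^+$ be the least and greatest scales of nodes assigned to $\lambda$, and put $\ell_\lambda=\log_2(\delta_\lambda^+/\delta_\lambda^-)$. The number of accidental nodes is at most $\sum_\lambda(1+\ell_\lambda)$.

In the accidental node of scale $\delta_\lambda^-$, choose a probe $p'_\lambda$ with no predecessor in $C_\lambda$. For a fixed word, (4) makes $\Lambda_\lambda=z_{p_\lambda}-z_{p'_\lambda}$ an affine function of the values of at most $2N$ predecessors. We have three properties:

(a) $|\Lambda_\lambda|\le b^4\delta_\lambda^-$, by (N1).

(b) Adding a number $s$ to every value in $C_\lambda$ changes $\Lambda_\lambda$ by $c(p_\lambda,C_\lambda)s$, and $|c(p_\lambda,C_\lambda)|\ge1/R$.

(c) The addresses in $C_\lambda$ are more than $\delta_\lambda^+$ from $Z$ and from the addresses of all other probes.

Draw an arrow from $\lambda$ to a different pair $\lambda'$ if $C_{\lambda'}$ contains a predecessor of $p_\lambda$ or $p'_\lambda$. A light cluster occurs in at most $Nm$ pairs, so all out-degrees are at most $2N^3m^2$. The underlying graph can therefore be colored with $4N^3m^2+1$ colors. It suffices to show that, with probability at least $1/2$, every arrow-free family, for every word, has $\sum\ell_\lambda=O(n\log b)$.

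The clusters in an arrow-free family are disjoint, since $C_\lambda\subseteq C_{\lambda'}$ would give an arrow from $\lambda$ to $\lambda'$.

Fix a word. For each probe $p$, let $\pi(p)$ be an earlier probe or a point of $Z$ nearest to $a_p$, with distance $d_p$. Let $D_p$ be the scale with $D_p\le\max(d_p,h)<2D_p$. A *pattern* lists all $\pi(p)$ and $D_p$, together with the data $(p_\lambda,p'_\lambda,C_\lambda,\delta_\lambda^\pm)$ of one arrow-free family. There are $b^{O(n)}$ patterns, because the clusters are disjoint.

Fix a pattern. Let $\mathcal Y$ be the set of value vectors $(y_p)$ that occur with it for some $g$ in the support of $\nu$. A value vector determines all addresses through (4). By (5), each vector in $\mathcal Y$ has probability at most

$$e\prod_p(b^3h/D_p). \tag{6}$$

We now count $\mathcal Y$. For each $\lambda$ in the family, choose a multiple $s_\lambda$ of $b^5\delta_\lambda^-$ in $[0,\delta_\lambda^+]$, and add it to all values in $C_\lambda$. There are at least $2^{\ell_\lambda}/b^5$ choices of $s_\lambda$. Call the resulting vector $y'$.

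Only $s_\lambda$ affects $\Lambda_\lambda$. By (a) and (b), $y'$ therefore determines every $s_\lambda$, and hence $y$. By (2) and (c),

$$|y'_p-y'_{\pi(p)}|\le2d_p+d_p\le6D_p,$$

where the value at a point of $Z$ is its fixed value under $\bar g$. At most $\prod_p(13D_p/h)$ vectors in $(h\mathbb Z)^P$ satisfy these inequalities. Thus

$$|\mathcal Y|\le b^{5P}\,2^{-\sum\ell_\lambda}\prod_p(13D_p/h).$$

Together with (6), this bounds the probability of the pattern by $b^{O(n)}2^{-\sum\ell_\lambda}$. A union bound over words and patterns proves the claim.

**Step 2: Long paths meet many irregular nodes.** Fix a $g$ satisfying Step 1 and a word caught at $F$. A *path* starts at one of the nodes $[(n,i)]_h$ and makes two kinds of moves:

- a *widening* move from $[p]_\delta$ to $[p]_{2\delta}$;
- a *backward* move from an unpinned node to one of its sources.

Its *cost* is the number of backward moves made from irregular nodes. Let $\mathcal N_j$ be the set of nodes reachable at cost at most $j$. Put

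$$\tau=\lceil2P/m\rceil=\Theta(n^{37/40}),\qquad H=\lfloor P/(m^2\sigma)\rfloor-1=\Theta(n^{1/4}).$$

We claim that every unpinned $X\in\mathcal N_H$ has $\max V(X)>n-\tau$.

Suppose that a path of cost at most $H$ ends at a counterexample. All its nodes are unpinned, since pinned nodes lead only to pinned nodes. Along the path, $\max V$ starts at $n$. It decreases only at backward moves, and then by at most one. For $1\le s\le\tau$, let $X_s$ be the first node with $\max V=n-s$. It is entered by a backward move.

The nodes $X_s$ are disjoint. Indeed, scales never decrease, so a later one that met an earlier one would contain it and could not have a smaller last time. At most $P/m$ of them are heavy. Hence at least $P/m$ backward moves enter light nodes.

Now cut the path at its costly moves, obtaining at most $H+1$ stretches. Consider a move $X\to X'$ within a stretch, with $X'$ light. A widening move has $V(X)\subseteq V(X')$. A backward move has $V(X)-1\subseteq V(X')$, since $X$ is not irregular. So the light nodes form an initial segment of the stretch, and $|V|$ is nondecreasing on that segment.

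While $|V|$ stays constant, widening preserves $V$, and each backward move lowers $\min V$ by exactly one. By (N2), there are at most $\sigma-1$ such backward moves before $|V|$ changes. There are at most $m$ values of $|V|$, so each stretch has at most $m\sigma-1$ backward moves into light nodes. Including the costly moves, the total is less than $(H+1)m\sigma\le P/m$. This contradiction proves the claim.

**Step 3: Values determine addresses.** Place one *toll* on each accidental node. For each relevant cell $J$, let $\delta_J$ be the largest scale at most $b^3|J|$. Place one toll on the node of scale $\delta_J$ whose hull contains $\alpha(J)$, if there is one. There are $O(nm^2\log b)$ tolls in all. So for some $1\le j\le H$, the set $\mathcal N_j\setminus\mathcal N_{j-1}$ carries

$$O(nm^2\log b/H)=O(n^{37/40})$$

tolls. Fix this $j$.

Call a node of $\mathcal N_j$ *served* if it is pinned or all its sources lie in $\mathcal N_j$. An unserved node of $\mathcal N_j$ is irregular and lies outside $\mathcal N_{j-1}$.

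Let $\mathcal P$ be the set of probes at times $n-\tau,\ldots,n$. For $p\in\mathcal P$, let $r_p$ be the least scale with $[p]_{r_p}\in\mathcal N_j$. Let $\tilde y_p$ be $y_p$ rounded down to a multiple of $r_p$. At time $n$ we have $r_p=h$ and $\tilde y_p=y_p$.

We describe a decoder that knows $\theta$, $\phi$, and $Z$, but not $g$ or the word. It receives all $r_p$ and $\tilde y_p$, together with $O(n^{0.95})$ bits of advice, and finds grid points $\tilde a_p$ with

$$|\tilde a_p-a_p|\le r_p\qquad(p\in\mathcal P).$$

The advice includes the last $\tau+1$ letters. Observe that $O(\log b)$ bits suffice to name a probe, a scale, or a point of $Z$, or to improve an approximation by a factor $b^{O(1)}$.

The decoder treats the probes of $\mathcal P$ in order. For $p$, let $\delta'\ge r_p$ be the least scale at which $X=[p]_{\delta'}$ is served or contains a probe already treated. It first finds $a_p$ to within $\delta'$, using $O(\log b)$ bits, in one of three ways.

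1. If $X$ is pinned, the advice names a point of $Z$ within $(P+1)\delta'$ of $a_p$.
2. If $X$ contains a treated probe $q$, then $r_q\le\delta'$, and $\tilde a_q$ is within $(P+1)\delta'$ of $a_p$.
3. Otherwise all sources of $X$ lie in $\mathcal N_j$. By Step 2, the predecessors of $p(X)$ lie in $\mathcal P$. The advice names $p(X)$ and the partition of its predecessors into clusters of scale $\delta'$. Each source contains a predecessor $q$ with $r_q\le\delta'$, and the other clusters have total coefficient zero. By (2) and (4), the numbers $\tilde y_q$ give $z_{p(X)}$ to within $O(P\delta')$. By (P1), they also give $a_p$ to within $O(P\delta')$.

The decoder then descends from precision $\delta'$ to precision $r_p$. Suppose that $a_p$ is known to within a scale $\delta>r_p$. The node $[p]_{\delta/2}$ is unserved, hence irregular.

- If it is accidental, the advice improves the precision to $\delta/2$.
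- If it is flat because of $J$, then $\delta\le2b^3|J|$ and $|\alpha(J)-a_p|\le P\delta$. By (P3), the advice can name $J$ with $O(\log b)$ bits. Let $\delta''\ge r_p$ be the least scale at which the hull of $[p]_{\delta''}$ contains $\alpha(J)$. Another $O(\log b)$ bits give $a_p$ to within $\delta''$. Among the possible cells $J$, choose one that minimizes $\delta''$.

Each descent step after the first can be charged to a toll. In the accidental case, use the toll of the accidental node. In the flat case we have $\delta_J<\delta'$. Otherwise $[p]_{\delta'/2}$ would have been flat because of $J$, and the first step would have descended further. So we may use the toll of $J$, which lies on $[p]_{\delta_J}$.

The charged tolls lie on nodes $[p]_\delta$ with $r_p\le\delta<\delta'$. These nodes are unserved, so they lie in $\mathcal N_j\setminus\mathcal N_{j-1}$. No toll is charged twice for the same $p$, since a cell $J$ cannot be used again after its step. No toll is charged for two different probes, since its node contained no previously treated probe when it was charged. The total advice is therefore

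$$O\big((\tau+n^{37/40})\log b\big)=O(n^{0.95}).$$

**Step 4: There are few consistent descriptions.** A *certificate* consists of scales $r_p$ and numbers $\tilde y_p\in r_p\mathbb Z$, for $p\in\mathcal P$, and an advice string padded to the length above. Extend the decoder arbitrarily so that every certificate yields grid points $\tilde a_p$. Call a certificate *valid for $g$* if

$$|\bar g(\tilde a_p)-\tilde y_p|\le3r_p\qquad(p\in\mathcal P).$$

By Step 3 and (2), when $g$ satisfies Step 1, the final vector of every caught word appears in a valid certificate.

We bound the expected number of valid certificates. Fix the scales and the advice, for which there are $2^{O(n^{0.95})}$ choices. Order $\mathcal P$ by nondecreasing $r_p$. For each vector $\tilde y$, let $\pi(p)$ identify a point nearest to $\tilde a_p$ among $Z$ and the preceding $\tilde a_q$, with distance $d_p$. Let $D_p$ be the scale with $D_p\le\max(d_p,r_p)<2D_p$. Fix all $\pi(p)$ and $D_p$ as well, for which there are $b^{O(\tau)}$ choices.

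If the certificate is valid for some $g$ in the support of $\nu$, then (2) and the chosen order give

$$|\tilde y_p-\tilde y_{\pi(p)}|\le6r_p+2d_p\le10D_p,$$

again using the fixed value of $\bar g$ when $\pi(p)\in Z$. This leaves at most $\prod_p(21D_p/r_p)$ vectors $\tilde y$. By (5), each is valid with probability at most $e\prod_p(3b^3r_p/D_p)$. The product of these two bounds is $b^{O(\tau)}$.

The expected number of valid certificates is therefore $2^{O(n^{0.95})}$. By Markov's inequality and Step 1, some $g\in E$ satisfies Step 1 and has only $2^{O(n^{0.95})}$ valid certificates. For this $g$, the words caught at $F$ have fewer than $2^{n^{0.96}}$ final vectors, contradicting $g\in E$. This proves Proposition 2, and with it Lemma 1. ■

## REFERENCES

BERMAN, S. M. 1973. Local nondeterminism and local times of Gaussian processes. Indiana Univ. Math. J. **23**:69–94.

BOURNEZ, O., COHEN, J., and WURM, A. 2026. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

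CASEY, M. 1996. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. Neural Computation **8**:1135–1178.

CORETTI, S., DODIS, Y., GUO, S., and STEINBERGER, J. 2018. Random oracles and non-uniformity. *In* Proceedings of EUROCRYPT 2018, pp. 227–258.

CYBENKO, G. 1989. Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems **2**:303–314.

KARP, R. M. 1967. Some bounds on the storage requirements of sequential machines and Turing machines. J. ACM **14**:478–489.

KILIAN, J., and SIEGELMANN, H. T. 1996. The dynamic universality of sigmoidal neural networks. Information and Computation **128**:48–56.

KOIRAN, P. 1996. A family of universal recurrent networks. Theoretical Computer Science **168**:473–480.

MAASS, W., and ORPONEN, P. 1998. On the effect of analog noise in discrete-time analog computations. Neural Computation **10**:1071–1095.

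MCCULLOCH, W. S., and PITTS, W. 1943. A logical calculus of the ideas immanent in nervous activity. Bull. Math. Biophys. **5**:115–133.

MOORE, C. 1998. Dynamical recognizers: real-time language recognition by analog computers. Theoretical Computer Science **201**:99–136.

SIEGELMANN, H. T. 1996. Recurrent neural networks and finite automata. Computational Intelligence **12**(4):567–574.

SIEGELMANN, H. T., and SONTAG, E. D. 1994. Analog computation via neural networks. Theoretical Computer Science **131**:331–360.

SIEGELMANN, H. T., and SONTAG, E. D. 1995. On the computational power of neural nets. J. Comput. Syst. Sci. **50**:132–150.

ŠÍMA, J. 2020. Analog neuron hierarchy. Neural Networks **128**:199–215.

UNRUH, D. 2007. Random oracles and auxiliary input. *In* Proceedings of CRYPTO 2007, pp. 205–223.
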